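# A short convergence proof for an auxiliary function method in constrained global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem for the auxiliary function method of Zhu and Ali. For a smooth feasible problem on a box, with descent local searches and their parameter conditions, the iterates almost surely enter the prescribed set of approximate global minimizers and stay there. The proof observes that the underlying penalty function changes only finitely often, after which the method does at least as well as pure random search on it. This removes one hypothesis and improves the upper bound on the asymptotic objective error from $2\epsilon$ to zero. As in the original proof, convergence means eventual membership in the set. An example shows that the iterates need not have a limit.

*Keywords:* Constrained global minimization; Auxiliary function method; Random search; Convergence

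## 1. Introduction

We study the problem

$$
(P)\qquad \min\{f(x): x\in S\},\qquad S=\{x\in X: g_i(x)\le 0,\ i\in I;\ h_j(x)=0,\ j\in J\}.
$$

Here $X\subset\mathbb R^n$ is a compact box, $I$ and $J$ are finite, all functions are continuously differentiable, and $S\neq\emptyset$. Fix a global minimizer $x^*$ and write $f^*=f(x^*)$.

The tunneling method [2] and the filled function method [3] leave a local minimizer by working with an auxiliary function. Zhu [4] gave a randomized method of this kind for box constraints. Zhu and Ali [1] treated $(P)$ using a penalty term $p$ and a tolerance $\epsilon>0$. Their main result [1, Theorem 9] is that, with probability one, the iterates eventually stay in

$$
G=\{x\in X: f(x)<f^*+2\epsilon,\ p(x)<\epsilon\}.
$$

The theorem is worded as convergence to a point of $G$, but eventual membership is the formula with which its proof ends. It cannot be read as asserting that the sequence has a limit (Example 1).

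The proof in [1], the only earlier one known to us, follows a penalty function that may change at each iteration. It carries an invariant through the branches of the algorithm, bounds failure probabilities recursively, sums these bounds, and transfers the result from recorded values to iterates. The probability bound it uses can fail (Example 2).

Our proof needs none of these steps. The penalty function is eventually fixed, and density of the starting points then forces every accumulation point to minimize it. Evaluating this function at two points gives the theorem.

The ingredients are classical. Density of the sample underlies the convergence theory of random search [5,6]; see also [7, Section 2.2]. Counting steps of sufficient decrease is a standard device, and sufficient decrease is used for random search in [8]. Bounding the objective by comparing penalty values with those at $x^*$ is the argument behind Morrison's method [9]. Our contribution is the reduction of the theorem to these facts. Everything needed is proved below.

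Sections 2 and 3 describe the auxiliary function and the algorithm, with one lemma for each. Section 4 proves convergence, Section 5 gives the two examples, and Section 6 concludes.

## 2. Auxiliary function and its properties

The following setting, taken from [1], is in force throughout. The functions $p$, $v$ and $u$ are continuously differentiable, and:

- $p\ge0$ on $X$, and $p$ vanishes exactly on $S$;
- $v$ vanishes on $(-\infty,0]$ and is strictly increasing on $[0,\infty)$;
- $u:[0,\infty)\to[0,1]$ is nondecreasing, with $u(0)=0$ and $u(t)=1$ for $t\ge1$.

The constants $\epsilon>0$ and $l$ satisfy

$$
l>\max\{1/v(\epsilon),\,1/\epsilon\}. \tag{1}
$$

By the intermediate value theorem, there is $\eta\in(0,\epsilon)$ with $v(\epsilon-\eta)=1/l$.

Given a current point $z\in X$, a *level* $c\in\mathbb R$ and a parameter $k\ge0$, put

$$
F(x)=v(f(x)-c+\epsilon)+p(x), \tag{2}
$$

$$
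T(x,k)=\bigl(1-u(lF(x))\bigr)\bigl(f(x)-c\bigr)+u(lF(x))\bigl(F(x)+k\|x-z\|\bigr). \tag{3}
$$

Our $z$, $c$ and $T(x,k)$ are the $x_1^*$, $f_1^*$ and $T(x,k,l)$ of [1]. The next lemma collects two observations that appear, the second for $k=0$, in the proofs of Theorem 1 and Lemma 2 of that paper.

**Lemma 1.** *Let $x\in X$ and $k\ge0$.*

(i) *If $F(x)<1/l$, then $f(x)<c-\eta$ and $p(x)<1/l$.*

(ii) *$T(x,k)\le F(x)+k\|x-z\|$, with equality if $F(x)\ge1/l$.*

**Proof.** (i) Both terms of (2) are nonnegative, so each is less than $1/l=v(\epsilon-\eta)$. Now use the monotonicity of $v$.

(ii) By (3), $T(x,k)$ is a convex combination of $f(x)-c$ and $F(x)+k\|x-z\|$. If $F(x)\ge1/l$, the second has weight one. Otherwise the first is negative by (i), while the second is nonnegative. □

## 3. Auxiliary function method

A *local search* is any procedure that returns a local minimizer over $X$ whose value does not exceed the value at the starting point. Descent is implicit in [1]: without it, a procedure could return the same poor local minimizer forever.

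We state the algorithm of [1] with its repeated acceptance tests merged and, as in its convergence analysis, with no iteration limit. Write $F_i$ and $T_i$ for (2) and (3) with $(z,c)=(z_i,c_i)$.

**Algorithm.**

*Step 1.* Choose $\delta>0$, $z_1\in X$ and $c_1\ge f^*$. Set $i=1$.

*Step 2.* Draw $y_i\in X$. Set $y=y_i$ and $k=0$.

*Step 3.* Run a local search on $T_i(\cdot,k)$ from $y$, obtaining $x'$. If $k=0$ or $F_i(x')<1/l$, take the candidate $w=x'$. Otherwise obtain $w$ by a local search on $T_i(\cdot,0)$ from $x'$. Apply one of the following rules.

- (a) If $F_i(w)<1/l$, set $(z_{i+1},c_{i+1})=(w,f(w))$.
- (b) If $1/l\le F_i(w)\le F_i(z_i)$, set $(z_{i+1},c_{i+1})=(w,c_i)$.
- (c) Otherwise increase $k$ by $\delta$, set $y=x'$, and repeat Step 3.

After (a) or (b), iteration $i$ ends. Increase $i$ by one and return to Step 2.

The initialization in [1] is a special case of Step 1, since its level is either a given upper bound on $f^*$ or the value of $f$ at a feasible point.

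**Lemma 2.** *Every iteration ends. If iteration $i$ ends with rule (b), then*

$$
1/l\le F_i(z_{i+1})\le\min\{F_i(z_i),\,F_i(y_i)\}. \tag{4}
$$

**Proof.** Suppose that a local search on $T_i(\cdot,0)$ leads from $s$ to a point $w$ with $F_i(w)\ge1/l$. By Lemma 1(ii),

$$
F_i(w)=T_i(w,0)\le T_i(s,0)\le F_i(s). \tag{5}
$$

If the iteration ends with (b), its first candidate $w_0$ did not trigger (a), so $F_i(w_0)\le F_i(y_i)$ by (5). Either $z_{i+1}=w_0$, or $w_0$ was rejected and $F_i(z_{i+1})\le F_i(z_i)<F_i(w_0)$. In both cases $F_i(z_{i+1})\le F_i(y_i)$. The rest of (4) is the test in (b).

For termination we use the idea of [1, Theorem 4]. Let $L$ be a Lipschitz constant of $F_i$ on $X$, and suppose that Step 3 is reached with $k>L$. If $F_i(x')<1/l$, rule (a) applies. Otherwise the function $F_i+k\|\cdot-z_i\|$ lies above $T_i(\cdot,k)$ and equals it at $x'$, so it too has a local minimum at $x'$. This forces $x'=z_i$, since moving a small distance $t>0$ towards $z_i$ would lower it by at least $(k-L)t$. By (5) with $s=z_i$, the candidate then satisfies (a) or (b). □

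## 4. Convergence of the algorithm

The main argument is deterministic.

**Theorem 1.** *In the setting of Sections 2 and 3, suppose that every tail of $(y_i)$ is dense in $X$. Then $c_i$ is eventually equal to a constant $c<f^*+\epsilon$, and every accumulation point $\bar z$ of $(z_i)$ satisfies*

$$
f(\bar z)\le f^*,\qquad p(\bar z)<v(\epsilon)+1/l.
$$

**Proof.** By Lemma 1(i), rule (a) lowers the level by more than $\eta$, to a value that is at least $\min_X f$. Rule (b) leaves the level unchanged. Hence (a) is used only finitely often. From some index $m$ on, every iteration ends with (b), and $c_i=c$ and $F_i=F$ are fixed.

By (4), $1/l\le F(z_j)\le F(y_i)$ whenever $j>i\ge m$. Let $z_j\to\bar z$ along a subsequence, and then use the density of $\{y_i:i\ge m\}$. Since $F$ is continuous,

$$
1/l\le F(\bar z)\le F(x)\qquad\text{for all }x\in X. \tag{6}
$$

First take $x=x^*$. Then $F(x^*)=v(f^*-c+\epsilon)$ is positive, so $c<f^*+\epsilon$. Moreover,

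$$
v(f(\bar z)-c+\epsilon)\le F(\bar z)\le v(f^*-c+\epsilon).
$$

As $v$ is strictly increasing on $[0,\infty)$, this gives $f(\bar z)\le f^*$.

Next take $x=r$, the last point accepted by rule (a). If (a) was never used, put $r=x^*$ and recall that $c=c_1\ge f^*$. In both cases $f(r)\le c$ and $p(r)<1/l$, so

$$
p(\bar z)\le F(\bar z)\le F(r)<v(\epsilon)+1/l. \qquad\square
$$

**Theorem 2.** *In the setting of Sections 2 and 3, let the $y_i$ be independent and uniform on $X$. With probability one, the following hold.*

(i) *$c_i<f^*+\epsilon$ for all large $i$, and $\limsup_i f(z_i)\le f^*$.*

(ii) *If $v(\epsilon)\le\epsilon/2$, then $G$ contains every accumulation point of $(z_i)$, and $z_i\in G$ for all large $i$.*

**Proof.** A nonempty relatively open subset of $X$ has positive probability, so a given tail of $(y_i)$ misses it with probability zero. There are countably many tails and $X$ has a countable base. Thus every tail is almost surely dense, and Theorem 1 applies.

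Part (i) follows because $X$ is compact and $f$ is continuous. For (ii), condition (1) gives $v(\epsilon)+1/l<2v(\epsilon)\le\epsilon$, so every accumulation point lies in $G$. The compact set $X\setminus G$ therefore contains $z_i$ for only finitely many $i$. □

Parts (i) and (ii) contain Theorems 8 and 9 of [1], respectively. We have not used the further hypothesis $v(\epsilon)\le v(2\epsilon)/2$ of Theorem 9, nor the assumption $c_1\ge f^*+\epsilon$ made in its proof. Smoothness served only to supply $L$ in Lemma 2. Both theorems therefore hold for continuous data whenever every iteration ends.

## 5. Examples

The examples explain two comments in the Introduction and are not needed for the proof. In both, there are no constraints other than the box, and

$$
p=0,\qquad v(t)=\max\{0,t\}^2,\qquad \epsilon=1/4,\qquad l=100.
$$

These choices satisfy all the parameter conditions of [1, Theorem 9]. The $y_i$ are independent and uniform, and the local search moves downhill to the bottom of the well in which it starts.

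**Example 1 (the iterates need not have a limit).** Let $X=[-2,2]$, $f(x)=(x^2-1)^2$ and $c_1=0$. Then $F=(f+1/4)^2>1/l$ on $X$, so the level never changes and $T(\cdot,0)=F$. The search from $y_i\ne0$ returns $\operatorname{sign}(y_i)$. This point minimizes $F$, so rule (b) accepts it. Thus $z_2,z_3,\dots$ are independent fair signs, and the sequence almost surely has no limit.

**Example 2 (the earlier probability bound).** Let $q$ be the probability that a uniform point lies outside $\{x\in X:f(x)<f^*+\epsilon,\ p(x)<\epsilon\}$. Lemma 4 of [1] asserts that $\Pr\{c_i\ge f^*+\epsilon\}\le q^{i-1}$.

Take $X=[-3/2,2]$, $f(x)=(4-x^2)/15$ and the initial upper bound $1/4$. Then $f^*=0$ and initially $F=f^2$. Since $f(x)\ge1/4$ exactly when $|x|\le1/2$, we have $q=2/7$.

On $[-3/2,3/2]$ we have $F\ge F(-3/2)=(7/60)^2>1/l$. A uniform initial point falls in this interval with probability $6/7$. The initialization of [1] then keeps it as $z_1$, with $c_1=1/4$. Independently, $y_1<0$ with probability $3/7$. When both events occur, the search returns $-3/2$ and rule (b) accepts it. Hence

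$$
\Pr\{c_2\ge f^*+\epsilon\}\ge\frac{18}{49}>\frac27=q.
$$

So the asserted bound fails here, although by Theorem 2 the almost sure conclusions drawn from it are correct.

## 6. Conclusions

The convergence of the Zhu–Ali method rests on two facts: the level drops only finitely often, and at a fixed level the accepted point is no worse in $F$ than the current point or the sampled one. With dense sampling, every accumulation point therefore minimizes the final penalty function. Comparison with $x^*$ bounds its objective value, and comparison with the last point that lowered the level bounds its constraint violation.
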